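# Optimal Regret for Selecting the State Representation from Any Class of Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner acts in an unknown environment without resets. It holds a set $\Phi$ of state representations, at least one of which is Markov. The known regret bounds are of order $\sqrt{|\Phi|T}$. We determine how far they can be improved when the representations arise by feeding a feature $f\in F$ of the observations into a finite memory. The class $F$ is arbitrary and may be infinite. Let $G(H)$ be the largest number of features that $H$ adaptive evaluations can tell apart, and let $H_T$ be the largest $H$ with $H^2G(H)\le T$. Regret $T/H_T$ is attainable for every memory and unavoidable for a memory of logarithmic size, up to logarithms and factors polynomial in the size and diameter of a single model. Consequently, the worst-case regret exponent of a feature class is one of $\frac12,\frac23,\frac34,\dots$ or $1$, and it is $\frac12$ only when the class is finite.

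## 1. Introduction

A reinforcement learning agent is rarely given the states of a Markov decision process (MDP). More often it has candidate *models*, each of which summarizes the history in a state, and it does not know which summary is Markov. Maillard, Nguyen, Ortner and Ryabko (2013) showed that their algorithm OMS has regret of order $\sqrt{|\Phi|T}$ for a finite set $\Phi$ of models. They conjectured that the factor $\sqrt{|\Phi|}$ is optimal. They also asked when experience with one model can be reused for others, and what can be done for countable or continuously parametrized sets. All three questions concern the structure of $\Phi$. We show that, for models built from features, one combinatorial function answers them.

**Motivation.** Large sets of models typically come from uncertainty about perception. The designer knows what to remember, such as the last few symbols or the state of an automaton, but not how to read the symbols from the raw signal. The candidates then share their memory and differ in their feature map. Many candidates may agree for long stretches of time, so their number says little about the difficulty of learning.

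**Previous work.** The problem is due to Maillard et al. (2011). The bound for OMS was refined by Ortner et al. (2014) and by the UCB-MS algorithm of Ortner et al. (2019). Both refinements retain the factor $\sqrt{|\Phi|}$. Nguyen et al. (2013) treat countable sets, with guarantees that depend on the position of the Markov model in an enumeration.

For episodic problems, Modi et al. (2020, Appendix B) exhibit one family of abstractions that is hard to select from, using a tree construction like that of Krishnamurthy et al. (2016). The closest results for arbitrary classes concern episodic policy search. Mou et al. (2020) give lower bounds in terms of the Littlestone dimension. Jia et al. (2023) show that the *spanning capacity*, a relative of our $G$, characterizes learning with a simulator but not online learning.

For binary features, $G$ is the *thicket shatter function* of Bhaskar (2021). Its degree of growth is an integer, a result that Bhaskar credits to Freitag and Mubayi and obtained independently.

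**Contribution.** We prove a lower bound of order $T/H_T$, up to logarithms, for every feature class and every horizon. A new algorithm, CMS (Coalition Model Selection), matches it with no dependence on $|\Phi|$. For infinite classes, we show that a memory of constant size already forces the exponent $(\nu+1)/(\nu+2)$, where $\nu$ is the degree of growth of $G$.

**Outline.** Section 2 fixes the setting and Section 3 describes CMS. The results are stated in Section 4 and proved in Sections 5 and 6. Section 7 lists open questions.

## 2. Setting

**Environment.** At step $t$ the learner has seen $h_t=(o_1,a_1,r_1,\dots,o_t)$ and picks $a_t$ from a set $\mathcal A$ of $A$ actions. The reward $r_t\in[0,1]$ and the observation $o_{t+1}$ are drawn from a law that may depend arbitrarily on $(h_t,a_t)$. An observation $o_t=(x_t,y_t)$ consists of a raw signal from a set $\mathcal X$ and a symbol from a finite set $\mathcal Y$. All maps are assumed measurable. The lower bounds use only finitely supported laws.

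**State representation models.** Let $F$ be a nonempty class of *features* $f:\mathcal X\to\Sigma=\{0,\dots,L-1\}$, where $L\ge2$. A *memory* consists of $\mathcal A$, $\mathcal Y$, a set $\mathcal S$ of $S$ states, initial values $s_0,a_0$, and a map $g:\mathcal S\times\mathcal A\times\Sigma\times\mathcal Y\to\mathcal S$. Each feature defines a model $\phi_f$ with states
$$s^f_{t+1}=g\big(s^f_t,a_t,f(x_{t+1}),y_{t+1}\big),$$
and $\Phi=\{\phi_f:f\in F\}$. Any set of models with at most $S$ states can be put in this form: let $x_t$ be the whole history and let $g$ return its third argument.

A model is *Markov* if the law of $(r_t,s_{t+1})$ given $(h_t,a_t)$ is a fixed function of $(s_t,a_t)$. If an MDP has diameter at most $D$, its optimal average reward $\rho^\star$ satisfies
$$\rho^\star+u(s)=\max_a\Big\{r(s,a)+\sum_{s'}p(s'|s,a)\,u(s')\Big\}\tag{1}$$
for some $u:\mathcal S\to[0,D]$ (Puterman, 1994; Bartlett and Tewari, 2009).

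**Problem description.** The regret against a Markov model $\phi$ is $\Delta(\phi,T)=T\rho^\star(\phi)-\sum_{t\le T}r_t$. For $D\ge1$, let $R_T(F,g,D)$ be the minimax expected regret over all environments in which some $\phi\in\Phi$ is Markov with diameter at most $D$. The learner knows $F$, $g$, $D$ and $T$.

**Growth of a class.** A *query strategy* of depth $H$ evaluates an unknown feature at $H$ points, each chosen as a function of the earlier answers. Let $G(H)$ be the largest number of answer sequences that members of $F$ give to one such strategy. The function $G$ is nondecreasing. Any $n$ features can be separated by $n-1$ queries, so
$$\min\{|F|,H+1\}\le G(H)\le|F|.\tag{2}$$
For $T\ge L$, define the *critical window*
$$H_T:=\max\{H\ge1:\ H^2G(H)\le T\}.$$
Either $G(H)=\Theta(H^\nu)$ for an integer $\nu$, called the *thicket density*, or $G(H)\ge2^H$ for all $H$, in which case we put $\nu=\infty$. Section 6.3 includes a proof.

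## 3. Algorithm

**High-level overview.** CMS searches for $\rho^\star$ by repeatedly calling a procedure Pursue$(\rho)$, which earns nearly $\rho$ per step whenever $\rho\le\rho^\star$. The procedure keeps weights on hypotheses. In each episode it samples one of them, the *guide*, and uses the guide's states. The hypotheses that reproduce these states form a *coalition*. Actions are chosen so that low rewards count against a sizeable part of the coalition. The sampling resembles Exp4 (Auer et al., 2002), and the update is that of Cesa-Bianchi et al. (2007).

Put $H:=H_T$. We assume $H>\max\{36,\log_2T\}$, since otherwise Theorem 1 below follows from $\Delta\le T$.

**Predictors.** We replace $F$ by a finite set of online predictors, following Littlestone (1988), Ben-David et al. (2009) and Daniely et al. (2011).

For $V\subseteq F$ write $V_{x,b}=\{f\in V:f(x)=b\}$. The Littlestone dimension is defined as follows. The empty set has dimension $-1$, and nonempty sets have dimension at least $0$. Further, $\dim V\ge i+1$ if for some $x$ two of the sets $V_{x,b}$ have dimension at least $i$. Now $\dim F\ge i$ implies $G(i)\ge2^i$, while $G(H)\le T<2^H$. Hence $d:=\dim F\le\log_2T$.

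A predictor is specified by at most $d$ *overrides*, each prescribing a label at one time $t\le T+1$. It maintains a set $V$, initially $F$. On $x_t$ it outputs the prescribed label $b$ if there is one and $V_{x_t,b}\ne\emptyset$. Otherwise it outputs a label $b$ maximizing $\dim V_{x_t,b}$. It then replaces $V$ by $V_{x_t,b}$. There are at most $(2LT)^d$ predictors, and they have two properties.

- **(P1)** On any finite sequence of signals, the outputs of a predictor agree with some $f\in F$. This holds because $V$ never becomes empty.
- **(P2)** For every $f\in F$ and $x_1,\dots,x_{T+1}$, some predictor outputs $f(x_t)$ at all these times. Indeed, at most one label preserves $\dim V$, so every necessary override lowers the dimension.

Each predictor feeds its labels into $g$. Predictors run from time 1 and are never restarted.

**Hypotheses.** Write an MDP as a vector $\theta\in[0,1]^m$, where $m=SA(S+1)$. Its coordinates are $\theta(s,a,z)$ for $z\in\mathcal S\cup\{\mathrm{rew}\}$, namely the transition probabilities and the mean rewards. Divide $[0,1]^m$ into cubes of side $1/H$. From each cube select, if there is one, an MDP with diameter at most $D$ and optimal average reward at least $\rho$.

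A *hypothesis* $j$ is a predictor together with a selected MDP $\theta_j$. Its state at time $t$ is denoted $s_t^j$. There are at most $N:=(2LT)^dH^m$ hypotheses.

**Parameters.** Given a confidence level $\delta$, let $P=\lceil\log_{4/3}T\rceil+1$, $\delta'=\delta/(3P)$, and
$$\gamma=\frac1{2SG(H)},\qquad \Lambda=\frac{2m(SD+1)}\gamma,\qquad \eta=\frac1{4H\Lambda},\qquad \kappa=4mD\Big(1+\ln\frac1\gamma\Big),$$
$$\varepsilon=\frac{4\kappa}H,\qquad W=\frac1\eta\ln\frac N{\delta'}+4\kappa\ln\frac1{\delta'}+H.$$
All ties are broken by fixed rules.

> **Procedure Pursue$(\rho)$.** Give every hypothesis weight 1, and repeat the following episode.
>
> 1. Let $w$ be the normalized weights. Draw the guide from $w$, and write $s_t$ for its state. Let $C_t$ be the set of hypotheses whose states equal the guide's at all times from the start of the episode up to $t$.
> 2. While the episode has made fewer than $H$ steps and $w(C_t)\ge\gamma$:
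>    - At the first step, and whenever $w(C_t)<(1-\frac1{2m})w(C)$, start a new *run*: set $C:=C_t$, choose a reference MDP $\bar\theta$ satisfying (3), and solve (1) for $\bar\theta$ to obtain $u$.
>    - Play an action $a_t$ that attains the maximum in (1) for $\bar\theta$ at $s_t$.
> 3. Multiply the weight of each $j$ by $1+\eta Q(j)$, where $Q(j)$ is the sum of the scores (5) over the episode.

**Reference MDP.** The reference is the MDP of a member of $C$ such that, for all $(s,a,z)$,
$$w\{j\in C:\theta_j(s,a,z)\ge\bar\theta(s,a,z)\}\ge w(C)/m.\tag{3}$$
Such a member exists. The members that violate (3) in a given coordinate all lie at or above the smallest violator, so their weight is less than $w(C)/m$. There are only $m$ coordinates.

**Scores.** Let $U_t(z)=\{j\in C_t:\theta_j(s_t,a_t,z)\ge\bar\theta(s_t,a_t,z)\}$. By (3) and the rule for starting runs,
$$w(U_t(z))\ge\frac{w(C)}{2m}\ge\frac{w(C_t)}{2m}\ge\frac\gamma{2m}.\tag{4}$$
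Put $v(\mathrm{rew})=1$ and $Z_t^j(\mathrm{rew})=r_t$. For $s'\in\mathcal S$, put $v(s')=u(s')$ and $Z_t^j(s')=\mathbf 1\{s^j_{t+1}=s'\}$. The score of $j$ is
$$q_t(j)=\sum_z\lambda_t(j,z)\Big(Z^j_t(z)-\theta_j(s_t,a_t,z)+\frac2H\Big),\qquad \lambda_t(j,z)=\frac{v(z)\,\mathbf 1\{j\in U_t(z)\}}{w(U_t(z))}.\tag{5}$$
By (4), $\sum_z\lambda_t(j,z)\le\Lambda$. Hence $|\eta Q(j)|\le\frac12$, and all weights stay positive.

> **Algorithm CMS.** Set $\rho_-:=0$ and $\omega:=1$.
>
> 1. While $\omega>16\varepsilon$:
>    - Call Pursue$(\rho)$ with $\rho=\rho_-+\omega/2$ for $\lceil16W/\omega\rceil$ steps. Abort as soon as, for some $n$, the first $n$ rewards of the call sum to less than $n(\rho-\varepsilon)-W$.
>    - If the call was not aborted, set $\rho_-:=\rho_-+\omega/4$.
>    - Set $\omega:=3\omega/4$.
> 2. Call Pursue$(\rho_-)$ until time $T$.

## 4. Main results

Below, $c_1,c_2,c_3$ are positive absolute constants, and $T\ge L$.

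**Theorem 1.** *Let $F$ and $g$ be arbitrary, and let $\phi\in\Phi$ be Markov with diameter at most $D$. With probability at least $1-\delta$, the regret of CMS satisfies*
$$\Delta(\phi,T)\le c_1DS^6A^2\ln^3\!\Big(\frac{2ST}\delta\Big)\,\frac T{H_T}.$$

**Theorem 2.** *There is a memory $g$, depending only on $L$ and $T$, with $S=(L+1)(\lceil\log_2T\rceil+1)$ states and $L+1$ actions, such that for every class $F$*
$$R_T(F,g,S)\ge\frac{c_2}{\ln^2T}\cdot\frac T{H_T}.$$

In the next theorem the set of models stays fixed as $T$ grows.

**Theorem 3.** *Let $F$ have thicket density $\nu$.*

*(i) If $\nu<\infty$, then $R_T(F,g,D)=\tilde O\big(T^{(\nu+1)/(\nu+2)}\big)$ for all fixed $g$ and $D$. There is a memory $g$ with $\nu+1$ states and $\nu+2$ actions such that, for all large $T$,*
$$R_T(F,g,\nu+1)\ge\frac{c_3}{(\nu+1)^2}\,T^{(\nu+1)/(\nu+2)}.$$

*(ii) If $\nu=\infty$, there is a memory $g$ with two states and two actions such that $R_T(F,g,2)\ge T/2$.*

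**Comparison with the OMS algorithm.** If $F$ is finite and $T\ge|F|^3$, then (2) gives $H_T=\lfloor\sqrt{T/|F|}\rfloor$. So the conjectured rate $\sqrt{|\Phi|T}$ is necessary, up to logarithms, for *every* finite feature class, however similar its members are.

At shorter horizons, the number of models is replaced by the number of features that can be separated within the critical window. For the indicators of subsets of size at most $k$ of an $M$-point set, with $k$ fixed, the rate is
$$\min\big\{\sqrt{M^kT},\ T^{(k+1)/(k+2)}\big\}.$$
Unlike OMS, CMS needs a bound on the diameter. It is also computationally inefficient, and its dependence on $S$ and $A$ is worse.

**Infinite sets of models.** By (2), $\nu=0$ exactly when $F$ is finite. Every infinite class therefore has worst-case exponent at least $2/3$.

Each value $(k+1)/(k+2)$ occurs. For example, the indicators of affine hyperplanes in $\mathbb R^k$ have $\nu=k$. An answer sequence is determined by the positions of the at most $k$ positive answers that enlarge the affine hull of the earlier positive points. Conversely, $H$ points on the moment curve give at least $\binom Hk$ sequences.

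Thresholds on $[0,1]$ have $\nu=\infty$, by bisection. Thus a single continuous parameter can already make the minimax regret linear.

## 5. Regret analysis of the CMS strategy

Let $\phi_{f^\star}$ be the Markov model. Sections 5.1 and 5.2 concern one call of Pursue$(\rho)$, conditionally on the past at its start. We use Ville's inequality: a nonnegative supermartingale started at 1 stays below $1/\delta'$ with probability at least $1-\delta'$.

### 5.1 Coalitions last

Call an episode *full* if it makes $H$ steps. We show that each episode is full with conditional probability at least $\frac12$.

**Counting the guides.** Fix the past and the random seeds of the environment, which are independent of the draw of the guide. The *record* of a hypothesis consists of its state at the start of the episode and the labels it would output during the episode if it were the guide.

The actions, the signals and the decision to stop are all functions of the guide's record so far. For each initial state, the episode is thus a query strategy with at most $H$ queries. By (P1), the labels of each record are the answers of some $f\in F$. Hence there are at most $SG(H)$ records.

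Hypotheses with the same record generate the same history and the same states. They therefore all belong to the final coalition of that episode. If the episode is not full, their total weight is less than $\gamma$. So the probability of an episode that is not full is at most $\gamma SG(H)=\frac12$.

**The number of episodes.** Let $I_i$ indicate that episode $i$ is full. Then $(4/3)^k2^{-(I_1+\dots+I_k)}$ is a supermartingale. At most $n/H$ full episodes fit into $n$ steps. So, with probability at least $1-\delta'$, the number $k_n$ of episodes completed within $n$ steps satisfies
$$k_n\le 3n/H+4\ln(1/\delta')\qquad\text{for all }n.\tag{6}$$

### 5.2 Attainable targets are met

**Low rewards reduce the total weight.** Consider the average of (5) under $w$. We first bound the terms involving $Z^j_t$. The reward coordinate contributes $r_t$. In the state coordinates, the members of $C_{t+1}$ together contribute at most $u(s_{t+1})$. Each $j\in C_t\setminus C_{t+1}$ has a single next state, so by (4) it contributes at most $2mDw_j/w(C_t)$.

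Next, $\theta_j\ge\bar\theta$ in the relevant coordinate for $j\in U_t(z)$. By (1) and the choice of $a_t$,
$$\sum_zv(z)\,\bar\theta(s_t,a_t,z)\ge\rho+u(s_t).$$
Therefore
$$\sum_jw_jq_t(j)\le r_t-\rho+u(s_{t+1})-u(s_t)+2mD\Big(1-\frac{w(C_{t+1})}{w(C_t)}\Big)+\frac{2(SD+1)}H.$$

Now sum over an episode. Its $i$-th run starts with $\gamma\le w(C)\le e^{-(i-1)/(2m)}$, so there are at most $1+2m\ln(1/\gamma)$ runs. In each run the terms in $u$ telescope to at most $D$.

For the terms $1-w(C_{t+1})/w(C_t)$, use $1-x\le\ln(1/x)$ at all steps but the last. Their sum is at most $1+\ln(1/\gamma)$. Since $2(SD+1)\le\kappa$, we obtain
$$\sum_jw_jQ(j)\le\kappa+\sum_{t\in\text{episode}}\Big(r_t-\rho+\frac\kappa H\Big).\tag{7}$$

**The Markov model keeps its weight.** Suppose $\rho\le\rho^\star$. Then some selected MDP $\theta^\star$ is within $1/H$ of the true one in every coordinate.

Define $\lambda_t^\star(z)$, $q_t^\star$ and $Q^\star$ as in (5), using $\theta^\star$ and the true states $s_t^{f^\star}$. Here membership in $U_t(z)$ means that the true states have equalled the guide's so far in the episode and that $\theta^\star(s_t,a_t,z)\ge\bar\theta(s_t,a_t,z)$. The coefficients $\lambda^\star_t(z)$ are determined before the outcome of step $t$.

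By (P2), on every trajectory some hypothesis has exactly the scores $q_t^\star$ for $t\le T$. This hypothesis may depend on the trajectory, but the following argument uses only the scores.

Let $\lambda_t=\sum_z\lambda^\star_t(z)\le\Lambda$. By the Markov property, the conditional mean of $q_t^\star$ lies in $[\lambda_t/H,\,3\lambda_t/H]$. Its conditional variance is at most $\lambda_t^2/4$. Condition on the past at the start of an episode, and put $\mu=\mathbb E\sum_t\lambda_t$. Splitting $Q^\star$ into its martingale part and its conditional means gives
$$\mathbb EQ^\star\ge\frac\mu H,\qquad \mathbb E(Q^\star)^2\le2\cdot\frac{\Lambda\mu}4+2\cdot\frac{9\Lambda\mu}H\le\Lambda\mu.$$
Since $(1+x)^{-1}\le1-x+2x^2$ for $x\ge-\frac12$,
$$\mathbb E(1+\eta Q^\star)^{-1}\le1-\frac{\eta\mu}H+2\eta^2\Lambda\mu\le1.$$
The product of the factors $(1+\eta Q^\star)^{-1}$ over episodes is thus a supermartingale. With probability at least $1-\delta'$, the total weight stays at least $\delta'$ up to time $T$.

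**The shortfall.** The total weight starts at no more than $N$. Each episode multiplies it by
$$1+\eta\sum_jw_jQ(j)\le\exp\Big(\eta\sum_jw_jQ(j)\Big).$$
Hence the left sides of (7), summed over the completed episodes, are at least $-\eta^{-1}\ln(N/\delta')$. The unfinished episode has at most $H$ steps. Together with (6), this shows that if $\rho\le\rho^\star$, then with probability at least $1-2\delta'$
$$\sum_{t=1}^n(\rho-r_t)\le\varepsilon n+W\tag{8}$$
throughout the call, where $t$ is counted from its start.

### 5.3 Summing over the calls

**No call earns much more than $\rho^\star$.** Apply (1) to the true MDP. For any choice of actions, $\sum_{t\le n}(r_t-\rho^\star)$ is at most $D$ plus a martingale whose increments have conditional range at most $2D$. Apply Hoeffding's lemma with parameter $1/(DH)$, and then Ville's inequality. With probability at least $1-\delta'$, for all $n$,
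$$\sum_{t=1}^n(r_t-\rho^\star)\le D+\frac{Dn}{2H}+DH\ln\frac1{\delta'}\le\varepsilon n+W.\tag{9}$$
There are at most $P$ calls. So with probability at least $1-\delta$, (9) holds in every call and (8) holds in every call with $\rho\le\rho^\star$. We work on this event.

**The search is correct.** We check that $\rho^\star\in[\rho_-,\rho_-+\omega]$ is preserved. If a call is aborted, then $\rho^\star<\rho_-+\omega/2$ by (8). If it completes its $n\ge16W/\omega$ steps without being aborted, then (9) gives
$$\rho-\rho^\star\le2\varepsilon+2W/n\le\omega/4,$$
so $\rho^\star\ge\rho_-+\omega/4$.

**Conclusion.** A call in the loop lasts at most $n=\lceil16W/\omega\rceil$ steps. By the abort rule, its regret is at most $n(\omega/2+\varepsilon)+W+1\le19W$. By (8), the final call has regret at most $17\varepsilon T+W$. Thus
$$\Delta(\phi,T)\le17\varepsilon T+19PW.$$
With $\ell=\ln(2ST/\delta)$, we have $P=O(\ell)$, $\ln N=O(m\ell^2)$, $\varepsilon=O(mD\ell/H)$ and $W=O\big(m^2S^2D\ell^2HG(H)\big)$. Since $m\le2S^2A$ and $HG(H)\le T/H$, Theorem 1 follows. ∎

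## 6. Lower bounds

### 6.1 A common scheme

Two of our constructions share the following ingredients.

- There is an action *jump*, and a transition kernel $p$ under which jump leads to a uniformly random state. The diameter is therefore at most $S$.
- The set $\mathcal Y$ contains a copy of $\mathcal S$. When the environment *announces* $y\in\mathcal S$, every model moves to $y$. Jumps are implemented in this way.
- There are features $f_1,\dots,f_K$ and a law of the observations that ignores rewards. For each $j$, the next state of model $j$ has law $p(\cdot|s_t^j,a_t)$ given the whole history.
- The history determines whether a step is *public* or *private*. At public steps all $K$ models are in the same state.
- There is a set $B$ of *bonus* state-action pairs, none involving jump.

Let $J$ be the number of jumps up to time $T$. Let $V_j$ be the number of private steps with $(s^j_t,a_t)\in B$. Suppose that the following hold for some $\beta\in(0,1]$ and $n\ge1$.

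- **(a)** Some policy never jumps and spends a long-run fraction $\beta$ of the time in $B$.
- **(b)** For every learner and reward law, the expected number of public steps in $B$ is at most $n\,\mathbb EJ$.
- **(c)** For every learner and reward law, $\sum_j\mathbb EV_j\le4T$.

We claim that
$$K\ge\frac{16}\beta,\quad 0<\alpha\le\min\Big\{\frac1{4n},\frac\beta{16}\sqrt{\frac KT}\Big\}\quad\Longrightarrow\quad R_T(F,g,S)\ge\frac{\alpha\beta T}2.\tag{10}$$

**The environments.** In environment $j$, jump pays 0. Any other action pays a Bernoulli reward with mean $\frac12+\alpha\mathbf 1\{(s^j_t,a_t)\in B\}$, drawn independently of the next observation. Model $j$ is then Markov, and $\rho^\star\ge\frac12+\alpha\beta$ by (a). In the auxiliary environment 0, the bonus $\alpha$ is paid only at public steps in $B$.

**Change of measure.** Environments 0 and $j$ differ only at the steps counted by $V_j$. By the chain rule,
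$$\mathrm{KL}(\mathbb P_0,\mathbb P_j)=-\tfrac12\ln(1-4\alpha^2)\,\mathbb E_0V_j\le4\alpha^2\,\mathbb E_0V_j.$$
By (c), some $j$ has $\mathbb E_0V_j\le4T/K$. For this $j$, Pinsker's inequality gives
$$\mathbb E_jV_j\le4T/K+T\sqrt{8\alpha^2T/K}\le\beta T/2.$$
By (b), the expected regret in environment $j$ is at least
$$\alpha\beta T-\alpha\,\mathbb E_jV_j+(\tfrac12-\alpha n)\,\mathbb E_jJ\ge\alpha\beta T/2.$$
This proves (10).

### 6.2 Proof of Theorem 2

Put
$$H=H_T+1,\qquad K=\lceil T/H^2\rceil,\qquad k=\lceil\log_2T\rceil,\qquad n=2H.$$
By the definition of $H_T$, we have $G(H)\ge K$. Fix a query strategy of depth $H$ and features $f_1,\dots,f_K$ with distinct answer sequences. The learner will have to spell out one of these sequences with its actions. Random masks make the transitions of every model Markov.

**The MDP.** A state $(i,b)$ consists of a *clock* $i\in\{0,\dots,k\}$ and a *request* $b\in\Sigma\cup\{\bot\}$. The actions are $\Sigma\cup\{\text{jump}\}$. Under an action $a\in\Sigma$, the clock advances by one modulo $k+1$ with probability $1/n$. The new request is uniform on $\Sigma$ if $a=b$ or if the clock wraps from $k$ to 0. Otherwise it is $\bot$.

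Let $B=\{((k,b),b):b\in\Sigma\}$. Always playing the request, and any action in $\Sigma$ at $\bot$, gives (a) with $\beta=1/(k+1)$.

**The memory.** Besides announcements, $\mathcal Y$ contains pairs $(\text{tick},\text{mask})\in\{0,1\}\times\Sigma$. On such a pair, $g$ adds the tick to the clock. It sets the request to $f(x)+\text{mask}\bmod L$ if $a=b$ or the clock wraps, and to $\bot$ otherwise. We take $s_0=(k,\bot)$ and $a_0=0$, and let the first tick be 1.

**The observations.** Later ticks are independent with mean $1/n$, and masks are independent and uniform. A *cycle* starts at time 1 and after each wrap. Its first signal is the first query of the strategy. Its steps are private up to and including its first jump, if there is one.

After a private step with $a_t\in\Sigma$, the environment treats $a_t-\text{mask}_t\bmod L$ as the answer to $x_t$. It shows the next query together with a fresh tick and mask. After $H$ answers it shows an arbitrary fixed signal in place of a query.

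The steps following a jump are public until the next cycle. At such a step with $a_t\in\Sigma$, the environment still draws a tick. If the clock wraps, it shows the tick with a fresh mask and starts a cycle. Otherwise it draws the new request as $p$ prescribes and announces the resulting state.

Since masks are fresh, every model follows $p$ given the whole history.

**Counting bonus steps.** At clock $k$, each action in $\Sigma$ causes a wrap with probability $1/n$. So each jump is followed, in expectation, by at most $n$ public steps in $B$ before the next jump or wrap. This is (b).

For (c), draw the ticks of a cycle in advance. Let $\tau$ be the number of draws needed to bring the clock to $k$, and let $\sigma$ be the number of further draws until it wraps. These are independent, $\mathbb E\sigma=n$, and
$$\mathbb P(\tau<H)\le\binom Hk n^{-k}\le2^{-k}\le1/K.$$
After $H$ private steps without a jump, model $j$ has a request other than $\bot$ only if $f_j$ gives all $H$ answers spelled by the learner. This holds for at most one $j$.

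The cycle therefore contributes at most $\sigma(1+K\mathbf 1\{\tau<H\})$ to $\sum_jV_j$, which has conditional mean at most $2n$. The expected number of cycles is at most $1+T/n$. Hence (c) holds whenever $n\le T$.

**Conclusion.** If $K\ge16(k+1)$, then $T>H^2\ge n$, and (10) applies with $\alpha=\beta/(16H)$. As $H\le2H_T$,
$$R_T(F,g,S)\ge\frac{T}{64(k+1)^2H_T}.$$
If $K<16(k+1)$, then $T/H_T\le8\sqrt{(k+1)T}$. In this case keep the observations, and let the rewards be Bernoulli with means depending only on the action. All $K$ models are then Markov, and the problem is a bandit problem. Its minimax regret is $\Omega(\sqrt T)$ (Auer et al., 2002), which suffices. ∎

### 6.3 The structure of infinite classes

A *test* is a pair $(x,b)\in\mathcal X\times\Sigma$. A feature $f$ *fires* on it if $f(x)\ne b$.

An *$(n,0)$-comb* is a single feature. An *$(n,k)$-comb* consists of tests $e_1,\dots,e_n$ and $(n,k-1)$-combs $F_1,\dots,F_n$ such that every member of $F_j$ fires on $e_j$ and on none of $e_1,\dots,e_{j-1}$. *Stars* are defined by the same recursion, except that the members of $F_j$ fire on no $e_i$ with $i\ne j$. Both are $n$-ary trees with $n^k$ features at the leaves.

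Let $\nu$ be the supremum of those $k$ for which $F$ contains an $(n,k)$-comb for every $n$. We first check that $\nu$ is the thicket density. This is the known integrality theorem, in the form we need.

**From combs to growth.** Querying the tests of an $(n,k)$-comb level by level gives $G(nk)\ge n^k$. For $n=2$, one test per level suffices. Hence $G(H)=\Omega(H^\nu)$ if $\nu$ is finite, and $G(H)\ge2^H$ otherwise.

**From growth to combs.** We show by induction on $k$ that a class without an $(n,k+1)$-comb gives at most $L^n(2L^nH)^k$ answer sequences to any strategy of depth at most $H$.

View the strategy as a tree. Call a node *heavy* if the features reaching it contain an $(n,k)$-comb, and *light* otherwise. Ancestors of heavy nodes are heavy. A *fork* is a node with at least two heavy children.

No heavy node lies below $n$ forks. Otherwise, take as tests the queries at these forks, paired with the answers leading to the node. Another heavy child of each fork supplies an $(n,k)$-comb, and together these form an $(n,k+1)$-comb. So there are at most $L^{n-1}$ heavy nodes at each depth.

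For $k=0$ every reached node is heavy, and the claim follows. For $k\ge1$, every light leaf lies at or below a highest light node, and there are at most $L^nH$ of those. Applying the induction hypothesis to each of them and adding the heavy leaves proves the claim. Thus $G(H)=O(H^\nu)$ when $\nu$ is finite.

**From combs to stars.** Let $\nu<\infty$, and fix $h$ with $G(h)<2^h$. We show that for all $n,k$ there is an $n'$ such that the members of every $(n',k)$-comb in $F$ contain an $(n,k)$-star. For $k=1$ this is the Ramsey argument that Li et al. (2022) use for the eluder dimension.

First, if the members of a $(qn,k)$-comb are coloured with $q$ colours, it contains a monochromatic $(n,k)$-comb. This follows by applying the pigeonhole principle level by level from the leaves.

Now induct on $k$, the case $k=0$ being trivial. Let $n''$ work for $(n,k-1)$. By Ramsey's theorem there is an $M$ such that every two-colouring of the pairs of $M$ indices has a homogeneous set of size $\max\{n,2^h\}$. Put $n'=2^Mn''$.

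Given an $(n',k)$-comb, keep $e_1,\dots,e_M$ and $F_1,\dots,F_M$. Colour each feature by its firing pattern on these $M$ tests. Each $F_j$ contains a monochromatic $(n'',k-1)$-comb, and hence a monochromatic $(n,k-1)$-star $F_j'$.

Colour each pair $j<i$ according to whether $F'_j$ fires on $e_i$, and take a homogeneous set. Suppose all its pairs fire. Then, within this set, $F'_j$ fires on $e_i$ exactly when $i\ge j$. Binary search separates $2^h$ features with $h$ queries, contradicting the choice of $h$. So no pair fires, and we have an $(n,k)$-star.

In particular, $F$ contains an $(n,\nu)$-star for every $n$.

### 6.4 Proof of Theorem 3

If $\nu<\infty$, then $H_T=\Theta(T^{1/(\nu+2)})$, and the upper bound follows from Theorem 1 with $\delta=1/T$. For $\nu=0$, the lower bound is the one for two-armed bandits.

Now let $1\le\nu<\infty$ and $n=\lceil T^{1/(\nu+2)}\rceil$. Let $f_1,\dots,f_K$ be the $K=n^\nu$ members of an $(n,\nu)$-star.

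**The MDP.** The states are $0,\dots,\nu$, and the actions are $0,\dots,\nu$ and jump.

- Action 0 leads from any state to 1 with probability $1/n$, and to 0 otherwise.
- Action $i\ge1$ in state $i$ leads to $i+1\bmod(\nu+1)$ with probability $1/n$, and stays in $i$ otherwise.
- Action $i\ge1$ in any other state leads to 0.

Let $B=\{(\nu,\nu)\}$. The policy $a=s$ gives (a) with $\beta=1/(\nu+1)$.

**The memory.** Besides announcements, $\mathcal Y$ contains a copy of $\Sigma$, so that an observation can display a test $(x,y)$. On a test, the update is as follows.

- After action 0, a model moves to 1 if its feature fires, and to 0 otherwise.
- After an action $1\le i<\nu$, a model in state $i$ moves to $i+1$ if its feature fires, and stays otherwise.
- After action $\nu$, a model in state $\nu$ stays.
- In all other cases the model moves to 0.

This memory does not depend on $T$.

**The observations.** State 0 is announced at time 1. A step is public if the last earlier action from $\{0,\text{jump}\}$ was a jump, and private otherwise.

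After action 0, the environment shows a uniformly random test of the root of the star. After any other action at a public step, it draws the next common state from $p$ and announces it.

At private steps it maintains the following invariant: *for each $i\ge1$, the models in state $i$ lie below a single node of depth $i$.* After an action $1\le i<\nu$, it shows a uniformly random test of that node, or any test if no model is in state $i$. After action $\nu$, it announces 0 with probability $1/n$ and shows any test otherwise.

A feature below a node of a star fires on exactly one of the node's $n$ tests. So every model follows $p$. The features below the node that fire on a given test lie below one child, so the invariant is established by action 0 and preserved afterwards.

**Conclusion for finite density.** By the invariant, at most one model is in state $\nu$ at a private step, which gives (c). Each public step in $B$ leads to state 0 with probability $1/n$, and only action 0 or a jump can leave that state. This gives (b).

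For large $T$ we have $K\ge16/\beta$. Also $\sqrt{K/T}\ge1/n$, because $n^{\nu+2}\ge T$. So (10) applies with $\alpha=\beta/(16n)$ and yields
$$R_T(F,g,\nu+1)\ge\frac T{32(\nu+1)^2n}\ge\frac{T^{(\nu+1)/(\nu+2)}}{64(\nu+1)^2}.$$

**Infinite density.** Each observation displays a test and a fresh uniform bit. The state is the sum modulo 2 of this bit and the indicator that the feature fires. The reward is $\mathbf 1\{a_t=s_t^{f^\star}\}$.

Draw $f^\star$ uniformly from a $(2,T)$-comb. At time $t\le T$, show the first test of the ancestor of $f^\star$ at depth $t-1$. Afterwards show any fixed test. For each fixed $f^\star$, the next state is uniform given the history. So $\phi_{f^\star}$ is Markov, with diameter 2 and $\rho^\star=1$.

Under the random choice of $f^\star$, the history $h_t$ reveals nothing about $f^\star$ beyond that ancestor. Whether $f^\star$ fires at time $t$ is therefore a fair coin, and the expected reward is $\frac12$. Some $f^\star$ thus has expected regret at least $T/2$. ∎

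## 7. Outlook

Our lower bounds hold for every feature class, but they choose the memory. A particular memory can make the problem easier, for instance by ignoring the feature. A characterization for each pair $(F,g)$ is open, and so is the optimal dependence on $S$, $A$ and $D$ at the rate $T/H_T$. It would also be useful to combine coalitions with the penalization in OMS, so that no bound on the diameter is needed.

For continuously parametrized classes, Theorem 3(ii) shows that having few parameters is not enough. Uniform guarantees for such classes must in general restrict the environment, for example by preventing the signals from concentrating near the boundaries of the true feature.
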